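# Prediction Attacks on Continuous Data Publishing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In continuous data publishing, each release covers all records collected so far, in the hope that old records will hide new ones. A data holder can defeat the direct comparison of two releases by changing the generalization between them. We bound how long this can work.

Suppose that i.i.d. records of $H$ bits arrive at a steady rate, and that the table grows from $n$ to $2n$ records over $T$ releases. Each release gives exact counts for a partition from a public family $\mathcal P$, such as the global recodings of given taxonomies. If all but a fraction $\gamma$ of the records lie in equivalence classes of size at most $K$, then an attacker who knows only a newcomer's quasi-identifier and timestamp recovers the sensitive value with average error

$$O\left(\gamma+KH/T+\sqrt{KH\log(n|\mathcal P|)/n}\right).$$

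This holds for every data distribution and every algorithm that chooses the partitions, and the attacker needs to know neither. The attack takes exponential time. A variant that is linear in the domain size per release has the same bound with $K^2$ in place of $K$. With $H$ measured as entropy, the threshold $T\approx KH$ is tight up to a factor $O(\log T)$. For independent attributes with known marginals and global recodings fixed in advance, the threshold is $T\approx K$.

## 1. INTRODUCTION

$k$-anonymization [20] protects a table

$$D(QID,\ \text{Sensitive\_attribute})$$

by generalizing the quasi-identifier $QID$ until every equivalence class holds at least $k$ records. The sensitive values are published exactly. Most real tables grow, and their recipients want current data. Anonymizing each small batch separately requires heavy generalization. Fung, Wang, Fu and Pei [10] therefore proposed to republish the whole history each time, so that the abundance of old records permits finer generalization. They observed that every release adds constraints while every batch adds records, and left open which effect prevails in the long run.

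### 1.1 The Publishing Model

We follow the model of [10]. Records are inserted and never deleted. No record is delayed and no counterfeit is added. Each release uses *global recoding*: it selects a cut through the taxonomy of each attribute and generalizes all records to these cuts. The attacker knows the $QID$ and timestamp of one target, and nothing about any other individual.

If the same fine cuts are used twice, the difference of the two releases exposes the records that arrived in between. The data holder must therefore vary the cuts. The old records are then regrouped in a way the attacker has not seen, and their unknown counts act as noise. The question is how long the supply of this noise lasts.

### 1.2 Prediction Attacks

The following example shows that passing the audit of [10], called *BCF-anonymity*, does not settle the question.

EXAMPLE 1.1. Let $q$ be a large prime. Each record has $q^2$ binary attributes, indexed by $\mathbb F_q^2$, and a sensitive bit. All bits are fair and independent. There is one release for each of the $q^4$ polynomials of degree at most 3. It retains the $q$ attributes on the graph of the polynomial and suppresses the others. During these releases, the table doubles from about $20q2^q$ records.

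Two releases share at most three attributes, so comparing them reveals little. With high probability, every class keeps $\Omega(q)$ records of each sensitive value after all the attacks of [10]. Nevertheless, the sensitive bits of a $1-o(1)$ fraction of the newcomers can be recovered. Both claims are verified in Example 4.1. ∎

Our attacker tries to *predict* each published count before reading it. The table contains a limited number of bits, so a good online learner is rarely wrong. However, no learner can foresee which class a fresh record will enter. On the classes that receive a fresh record, the learner therefore tends to predict the *old* count. Subtracting the prediction from the published count exposes the record. We call this a *prediction attack*.

### 1.3 Contributions

Throughout, records are i.i.d., $T$ is the number of releases during which the table doubles, and $K$ bounds the class size of most records. We answer four questions.

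- *Can a sufficiently clever algorithm keep the classes small?* Not if the table is large compared with $KH\log(n|\mathcal P|)$. Once $T\gg KH$, almost every newcomer is exposed, even if the data holder inspects the new records before choosing each partition (Section 4).
- *Is the factor $H$ necessary?* Yes, up to a logarithm, when $H$ is the entropy of a record. We construct a distribution and global recodings that protect almost all newcomers for $\Omega(KH/\log T)$ releases (Section 5).
- *What happens for independent attributes?* If their marginals are known and the cuts are fixed in advance, a least-squares attack succeeds once $T\gg K$. Republishing the history then gains at most a constant factor in class size over publishing each batch separately under one partition (Section 6).
- *Is the weakness specific to partitions?* No. A similar bound holds for exact additive statistics of large rank that are chosen before each batch arrives, against an attacker who knows the distribution and the algorithm (Section 7).

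## 2. RELATED WORK

[10] determines which records can be excluded with certainty by comparing two releases, and treats longer sequences by combining such comparisons. [21] protects a changing table by inserting counterfeit records. Both give defenses against specified inferences. In contrast, we limit all algorithms in the model of [10], under the conditions above.

[11] shows experimentally that releases made by independent organizations can be intersected. In our setting, one data holder coordinates all releases and may design them against the attack. [3] constructs distributions and hierarchies on which every minimal hierarchical $k$-anonymizer is vulnerable. Our main theorem needs no minimality and applies to every distribution.

Reconstruction attacks [7, 15] use random queries or a specified rich family of queries, and they assume knowledge of which individuals each query counts. Tracing attacks [9] use many marginals to test a known record for membership. Here the data holder chooses the queries, and the attacker knows a single $QID$. [14] and [18] analyze repeated releases of a running mean, where subtraction isolates the new batch. Our problem is to obtain such a subtraction when no statistic need ever be repeated.

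[1] formalizes privacy that comes from the attacker's uncertainty about the data, and gives composition rules for changing databases. Section 7 limits how many exact statistics each fresh record can support.

Our tools are classical. The two learners are the halving algorithm [17] and iterative proportional fitting [6], the latter analyzed by relative entropy as in [4]. Mistake-bounded learners are used in [5, 13, 19] by the *data holder*, to answer queries with differential privacy. We give the learner to the attacker. The construction in Section 5 makes old records simulate the binary tree mechanism [2, 8].

## 3. PROBLEM STATEMENTS

A record is a pair $(x,s)$ in a finite domain $\Omega=X\times S$, where $x$ is the $QID$ and $s$ is the sensitive value. In each period $1,\dots,2T$, the data holder receives $b$ records. All records are drawn independently from a distribution $\mu$ on $\Omega$. Let $n=bT$. For $C\subseteq X$, $\mu(C)$ denotes the probability that $x\in C$.

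Let $\mathcal P$ be a public family of partitions of $X$. In each period $t=T+1,\dots,2T$, the data holder chooses $P_t\in\mathcal P$ by an arbitrary randomized algorithm that sees all records up to and including period $t$. The release consists of $P_t$ and, for each class $C\in P_t$, the vector $R_t(C)\in\mathbb N^S$ counting the records so far in $C$ by sensitive value. Releases in earlier periods, if any, are ignored.

For global recoding, a cut is determined by the internal nodes above it. Hence $\log_2|\mathcal P|$ is at most the total number of internal nodes in the taxonomies. If a generalized table does not identify its cuts, any cuts consistent with it can serve as $P_t$.

DEFINITION 3.1 (FINENESS). A class is *small* in a release if it holds at most $K$ records, where $K\ge1$, and *large* otherwise. The releases are *$(K,\gamma)$-fine* if, in each of them, the expected fraction of records in large classes is at most $\gamma$. ∎

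Fineness is a utility requirement. It bounds class sizes from above, whereas $k$-anonymity bounds them from below.

DEFINITION 3.2 (ERROR). The *targets* are the $n$ records of periods $T+1,\dots,2T$. An *attack* receives the releases and one target's $QID$ and timestamp, and guesses the sensitive value. Its *error* is the expected fraction of targets on which it is wrong. ∎

If the sensitive value is a fair bit independent of $QID$, knowledge of the population alone gives error $1/2$. A small error is then a disclosure caused by the releases.

We use two more parameters. The first is

$$\Lambda=\ln\big(e\sqrt n\,|\mathcal P|\big).$$

The second is a number $H\ge1$ for which the attacker has a distribution $\nu$ on $\Omega$ satisfying

$$\mathbb E_{z\sim\mu}\log_2(1/\nu(z))\le H.$$

The uniform $\nu$ gives $H=\log_2|\Omega|$ and requires no knowledge of $\mu$. An attacker who knows $\mu$ can take $H$ to be its Shannon entropy, or 1 if that is larger.

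## 4. THE ATTACK

### 4.1 Predicting Counts

A *learner* is a deterministic procedure that receives questions $(t,C)$ in nondecreasing order of $t$. It predicts $R_t(C)$ and is then told the answer. It has *rate* $h\ge1$ if its expected number of mistakes on small classes is at most $hn$, however the questions are chosen.

LEMMA 4.1. There is a learner of rate $2H$.

PROOF. Give each sequence $(z_1,\dots,z_{2n})$ the weight $\prod_i\nu(z_i)$, and keep the sequences consistent with all answers so far. Predict the answer with the greatest surviving weight, or zero if nothing survives. Each mistake at least halves the surviving weight, and the true sequence always survives. So there are at most $\sum_i\log_2(1/\nu(z_i))$ mistakes. The expectation of this sum is at most $2nH$. □

This learner takes exponential time. The next one maintains a single table.

LEMMA 4.2. There is a learner of rate $17KH$ that uses $O(|\Omega|)$ arithmetic operations and class lookups per release.

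PROOF. Keep a weight $w(u,z)$ for each period $u$ and each $z\in\Omega$, initially $b\nu(z)$. Given $(t,C)$, treat each $\sigma\in S$ as follows. Let $\hat y$ be the total weight over $u\le t$ and $z\in C\times\{\sigma\}$. Predict the integer nearest to $\hat y$. On learning the true count $y$, multiply these weights by $y/\hat y$, unless $\hat y=0$. Only the sums $\sum_{u\le t}w(u,z)$ need be stored, which gives the running time.

Let $v(u,z)$ be the number of records of period $u$ equal to $z$. The weight $w$ stays positive wherever $v$ is positive. Consider the potential

$$\Phi=\sum_{u,z}\big(v\ln(v/w)-v+w\big)\ \ge 0.$$

Initially $\sum v=\sum w$, and $v\le b$, so $\mathbb E\Phi\le 2nH\ln2$. An update decreases $\Phi$ by

$$y\ln(y/\hat y)-y+\hat y\ \ge\ \frac{(y-\hat y)^2}{2\max(y,\hat y)}.$$

A mistake on a small class has $y\le K$ and $|y-\hat y|\ge1/2$ for some $\sigma$, so it decreases $\Phi$ by at least $1/(8K+4)$. Finally, $(8K+4)\cdot2\ln2\le17K$. □

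### 4.2 Subtracting Predictions

Algorithm 1 groups the periods into *epochs* of $B$ records, where $B\le n$ is a multiple of $b$. Longer epochs limit the fraction of targets that the data holder can shelter through its choice of a partition. We write $e_\sigma$ for the unit vector of $\sigma\in S$.

**Algorithm 1** Prediction attack

```
1: split periods T+1,...,2T into epochs of B records,
   ignoring an incomplete last epoch;
2: for each epoch, with last period t, do
3:    for each class C of P_t, in a fixed order, do
4:       obtain the learner's prediction p for (t,C);
5:       if R_t(C) - p is a unit vector e_σ then
6:          guess σ for any target of this epoch whose QID is in C;
7:       tell R_t(C) to the learner;
```

Fix an epoch ending in period $t$, and condition on everything before it. This fixes the state of the learner. Call the $B$ records of the epoch *new* and the earlier records *old*.

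For each $P\in\mathcal P$, imagine running Lines 3–7 on the true counts for $P$. Call a class *bad* if the prediction differs from the count vector of its **old** records. Let $N_C$ be the number of new records in $C$, and let $\lambda_C=B\mu(C)$. Define

$$F_C=\begin{cases}N_C&\text{if $C$ is bad or }N_C\ge2,\\0&\text{otherwise,}\end{cases}\qquad
\psi_C=\begin{cases}\lambda_C&\text{if $C$ is bad,}\\ \min(\lambda_C,2\lambda_C^2)&\text{otherwise.}\end{cases}$$

If a class is not bad and holds exactly one new record, that record is guessed correctly. So the attack fails on at most $\sum_{C\in P_t}F_C$ targets of the epoch.

The bad classes depend on the new records, both through the learner and through the choice of $P_t$. The key lemma shows that they still cannot capture many more new records than their probability warrants.

LEMMA 4.3. $\ \ln2\cdot\mathbb E\sum_{C\in P_t}F_C\le\mathbb E\sum_{C\in P_t}\psi_C+\Lambda$.

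PROOF. Fix $P$ and let $W(P)=\sum_{C\in P}(F_C\ln2-\psi_C)$. First suppose that the number of new records is Poisson with mean $B$, leaving the learner unchanged. The count vectors of new records in different classes are then independent, and $N_C$ is Poisson with mean $\lambda_C$.

The prediction for $C$ is made before its count is read. Hence the classes preceding $C$ determine whether it is bad. Conditional on these classes,

$$\mathbb E\,2^{F_C}\le\mathbb E\,2^{N_C}=e^{\lambda_C}.$$

If $C$ is not bad and $\lambda_C\le1$, we also have

$$\mathbb E\,2^{F_C}=e^{\lambda_C}-\lambda_Ce^{-\lambda_C}\le1+2\lambda_C^2.$$

In all cases the conditional expectation is at most $e^{\psi_C}$. Applying this class by class gives $\mathbb E\,e^{W(P)}\le1$.

The actual experiment is obtained by conditioning on exactly $B$ new records. This event has probability $e^{-B}B^B/B!\ge1/(e\sqrt B)$. So in the actual experiment $\mathbb E\,e^{W(P)}\le e\sqrt n$. By Jensen's inequality,

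$$\mathbb E\,W(P_t)\le\ln\sum_{P\in\mathcal P}\mathbb E\,e^{W(P)}\le\Lambda.\qquad\square$$

The next lemma passes from class sizes to class probabilities. Call $C$ *heavy* if $\mu(C)>4K/n$. Let $\eta(P)$ be the total probability of the heavy classes of $P$.

LEMMA 4.4. For $(K,\gamma)$-fine releases, $\mathbb E\,\eta(P_t)\le4\gamma+4\ln|\mathcal P|/n$.

PROOF. The release has $n_t=bt\ge n$ records. Let $N(P)$ be the number of them in heavy classes of $P$. For fixed $P$ it is binomial, so

$$\mathbb E\,e^{-N(P)}\le e^{-(1-1/e)n_t\eta(P)}\le e^{-n_t\eta(P)/2}.$$

Summing over $P$ and using Jensen's inequality gives $\mathbb E[n_t\eta(P_t)/2-N(P_t)]\le\ln|\mathcal P|$.

There are at most $\eta(P_t)n/(4K)$ heavy classes, so the small ones among them hold at most $n_t\eta(P_t)/4$ records. Thus $\mathbb E\,N(P_t)\le n_t\,\mathbb E\,\eta(P_t)/4+\gamma n_t$. The two inequalities give the claim. □

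### 4.3 The Main Theorem

THEOREM 4.1. In the model of Section 3, let the distribution and the data holder's algorithm be arbitrary, and suppose that the releases are $(K,\gamma)$-fine. With a learner of rate $h$ and a suitable $B$, Algorithm 1 has error at most

$$18\gamma+\frac{25Kh}{T}+33\sqrt{\frac{Kh\Lambda}{n}}.$$

In particular, this holds with $h=2H$. It holds with $h=17KH$ for an attack that uses $O(|\Omega|)$ operations per release.

PROOF. Let $\lambda=4KB/n$, so that $\lambda_C\le\lambda$ unless $C$ is heavy. In each epoch,

$$\sum_{C\in P_t}\psi_C\le B\,\eta(P_t)+\lambda\cdot\#\{\text{bad classes}\}+2\lambda B.$$

If a bad class holds no new record, the learner makes a mistake on it. Every bad class is therefore of at least one of three kinds.

1. It holds a new record. There are at most $B$ such classes.
2. It is large. There are at most $2\gamma n/K$ such classes in expectation.
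3. It is small and the learner makes a mistake on it. Let $M$ be the number of these.

Lemmas 4.3 and 4.4, together with $B\le n$, give

$$\ln2\cdot\mathbb E\sum_{C\in P_t}F_C\le12\gamma B+5\Lambda+\lambda(3B+\mathbb EM).$$

There are at most $n/B$ epochs, and their values of $\mathbb EM$ sum to at most $hn$. Fewer than $B$ targets are ignored. Since $K,h\ge1$, the error is at most

$$\frac{12\gamma+5\Lambda/B+\lambda(3+h)}{\ln2}+\frac Bn\ \le\ 18\gamma+\frac{8\Lambda}{B}+\frac{25KhB}{n}.$$

Let $B$ be the least multiple of $b$ that is at least $\sqrt{\Lambda n/(Kh)}$. Then $B\le b+\sqrt{\Lambda n/(Kh)}$, and the stated bound follows. If this $B$ exceeds $n$, the stated bound exceeds 1 and holds trivially. □

COROLLARY 4.1. Consider global recoding of i.i.d. records with $d$ attributes, where the taxonomies and the sensitive domain have bounded size. Fix $\varepsilon>0$. If the releases are $(K,\varepsilon/36)$-fine and every attack has error at least $\varepsilon$, then

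$$K=\Omega\left(\min\left\{\frac Td,\ \frac{n}{d(d+\log n)}\right\}\right).$$

PROOF. Apply Theorem 4.1 with $h=O(d)$ and $\Lambda=O(d+\log n)$. □

Thus, when $b\ge d+\log n$, protecting even one percent of the newcomers requires classes of size $\Omega(T/d)$.

EXAMPLE 4.1. Continue with Example 1.1, taking $T=q^4$ and $b=\lceil20\cdot2^q/q^3\rceil$. Let $k=n/2^q$, which is about $20q$. A *group* consists of the records of a class that share a sensitive value. Its expected size is between $k/2$ and $k$. By Chernoff and union bounds, with probability $1-o(1)$ all groups in all releases have size between $k/4$ and $2k$.

The forward and cross attacks of [10, Theorems 4.2 and 4.3] reduce a group at worst to the size of another group, which is at least $k/4$. The backward attack [10, Theorem 4.4] removes $\max(0,|g|-a)$ records from a group $g$. Here $a$ counts the records that arrived between the two releases and agree with $g$ on the shared attributes and the sensitive bit. With probability $1-o(1)$, every such $a$ is at least $b/32>2k$, so nothing is removed. The composed attacks of [10, Section 7.1] begin with a backward attack and hence add nothing.

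On the other hand, the releases are $(4k,o(1))$-fine, with $H=q^2+1$ and $\Lambda=O(q^2)$. So $KH/T=O(1/q)$, and Theorem 4.1 gives error $o(1)$. ∎

## 5. ANONYMIZATION

We now show that the factor $H$ reflects a real resource: on suitable data, the entropy of old records can be spent to protect new ones. We first bound what a binomial count reveals.

LEMMA 5.1. Let $s$ be a fair bit. Let $Z_j=f_j(s)+\mathrm{Bin}(N_j,1/2)$, where $f_j(s)\in\{0,1\}$ and the binomials are independent of each other and of $s$. Any guess of $s$ from the $Z_j$ is wrong with probability at least

$$\frac12-\sqrt{\frac12\sum_j\frac1{N_j+1}}.$$

PROOF. The likelihood ratio of $\mathrm{Bin}(N,1/2)$ to $\mathrm{Bin}(N+1,1/2)$ at $i$ is $2(N+1-i)/(N+1)$. Their $\chi^2$-divergence is therefore $1/(N+1)$, and this bounds their relative entropy. By symmetry the same holds for $1+\mathrm{Bin}(N,1/2)$.

For either value of $s$, the law of $(Z_j)$ thus has relative entropy at most $\sum_j1/(N_j+1)$ from one common product law. This sum bounds the mutual information between $s$ and $(Z_j)$, in nats. Pinsker's inequality completes the proof. □

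If the $N_j$ are random and independent of $s$, concavity lets us replace the sum by its expectation. We also use the standard bound $\mathbb E[1/(N+1)]\le1/((i+1)p)$ for $N\sim\mathrm{Bin}(i,p)$.

THEOREM 5.1. For every $\varepsilon\in(0,1/2)$ there is a constant $c$ with the following property. Let $T$ be a power of two, $L=1+\log_2T$, $cL^2\le K\le T$ and $b\ge c$. There are a distribution of entropy at most $c(TL/K+\log_2n)$ and a fixed sequence of global recodings such that the releases are $(K,\varepsilon)$-fine and every attack has error at least $1/2-\varepsilon$.

PROOF. *Construction.* Let $\beta=\varepsilon/4$, and let $a$ be a large constant depending on $\varepsilon$. We take $c$ sufficiently large in terms of $a$ and $\varepsilon$. Each release has $m=\lceil4n/K\rceil\le5n/K$ ordinary classes and one class $\bot$.

The $T$ release periods have $L$ levels of dyadic intervals. Split the intervals of each level into as few bundles as possible, each of at most $r=\lceil2aTL/K\rceil$ intervals. A *job* is an ordinary class together with a bundle. Since $K\ge aL^2$, the number of jobs is

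$$J\le m(2T/r+L)\le\frac{10n}{aL}.$$

The sensitive value is an independent fair bit. The $QID$ has one of three types.

- With probability $1-2\beta$ it is a *resident*. It has a uniformly random ordinary class and always lies there.
- With probability $\beta$ it is *idle* and always lies in $\bot$.
- With probability $\beta$ it is a *visitor*. It has a uniformly random job and one fair coin for each interval of the job. It lies in the job's class during the intervals whose coin is 1, and in $\bot$ at all other times.

The entropy is at most $\log_26+\log_2J+r$, as required. To express this as global recoding, give the record one attribute for each release, holding its class in that release. Each release retains its own attribute and suppresses the rest.

*Fineness.* Every ordinary class has probability at most $1/m$, so its expected size is at most $K/2$. By a Chernoff bound, a given resident lies in a large class with probability at most $e^{-(K-2)/6}$. The expected fraction of records in large classes is thus at most $2\beta+e^{-(K-2)/6}\le\varepsilon$.

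*Protection.* Consider a resident target with class $C$, timestamp $t$ and sensitive bit $s$. Write $[t,2T]$ as a disjoint union of at most $L$ dyadic intervals $I_j$. Reveal all the data to the attacker except:

- the bit $s$;
- the sensitive bits of the idle records of period $t$;
- the coins for the pairs $(C,I_j)$ held by visitors from the first $T$ periods.

Given the revealed data, the hidden bits are fair and independent. Let $Z_0$ be $s$ plus the sum of the hidden idle bits. Let $Z_{j,\sigma}$ be $\mathbf 1[s=\sigma]$ plus the sum of the hidden coins for $(C,I_j)$ held by visitors with sensitive value $\sigma$.

These sums and the revealed data determine all releases. Indeed, the $Z_{j,\sigma}$ determine the counts of $C$ from period $t$ on. All other counts of ordinary classes are known. Finally, $Z_0$ determines the totals of each sensitive value, and hence the counts of $\bot$.

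The number of hidden coins in $Z_{j,\sigma}$ is $\mathrm{Bin}(n,\beta/(2J))$, and the number of hidden idle bits is $\mathrm{Bin}(b-1,\beta)$. The expected sum in Lemma 5.1 is therefore at most

$$2L\cdot\frac{2J}{\beta n}+\frac1{\beta b}\le\frac{40}{a\beta}+\frac1{\beta b}\le\frac{\varepsilon^2}2.$$

So the error over all targets is at least $(1-2\beta)(1/2-\varepsilon/2)\ge1/2-\varepsilon$. □

Take, for instance, $b=T^2$. The entropy is then $H=O(T\log T/K)$, and the last term of Theorem 4.1 with $h=2H$ tends to zero. Hence disclosure can be prevented with $T=\Omega(KH/\log T)$, while it is inevitable once $T\gg KH$.

## 6. INDEPENDENT ATTRIBUTES

The attributes in Section 5 are strongly dependent. We now suppose that the $QID$ attributes are independent with known marginals, and that the cuts are fixed in advance. The sensitive value may still depend on $QID$ arbitrarily. Attribute values of probability zero are discarded.

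### 6.1 The Least-Squares Attack

We use the standard orthogonal decomposition of functions on a product space. For an internal node $v$ of a taxonomy, let $V_v$ be the space of mean-zero functions of that attribute that vanish outside $v$ and are constant on each child of $v$. Let $V_*$ be the constants. For a tuple $\alpha=(v_1,\dots,v_d)$ of internal nodes or symbols $*$, let $V_\alpha=V_{v_1}\otimes\cdots\otimes V_{v_d}$. By independence, these spaces are mutually orthogonal under $\mu$.

Call $\alpha$ *visible* at $t$ if each $v_j$ is $*$ or lies strictly above the cut used at $t$. The visible spaces together span exactly the functions that are constant on the classes of $P_t$. Let $Q_\alpha(x,y)=\sum_f f(x)f(y)$, summed over an orthonormal basis of $V_\alpha$. If $C_t(x)$ is the class of $x$ at $t$, then

$$\sum_{\alpha\text{ visible at }t}Q_\alpha(x,x)=\frac1{\mu(C_t(x))}.\tag{1}$$

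If $\alpha$ is visible at $t_1<t_2<\cdots$, its *intervals* are $(0,t_1],(t_1,t_2],\dots$, ending at its last visible period. For a target with timestamp $t$ and $QID$ $x$, define

$$\mathrm{score}(t,x)=\sum_{(\alpha,I):\,t\in I}\frac1{b|I|}\sum_{j:\text{ record $j$ arrives in }I}Q_\alpha(x,x_j)\,e_{s_j},$$

where $I$ ranges over the intervals of $\alpha$. The attacker guesses the largest coordinate.

The function $Q_\alpha(x,\cdot)$ is constant on the classes of every release at which $\alpha$ is visible. Each inner sum can therefore be computed from at most two releases. The running time is polynomial in $T$, $|S|$, the taxonomy sizes and the number of classes, including empty ones.

A target with sensitive value $s$ contributes $\kappa(t,x)e_s$ to its own score, where

$$\kappa(t,x)=\sum_{(\alpha,I):\,t\in I}\frac{Q_\alpha(x,x)}{b|I|}.$$

### 6.2 Analysis

Leaving a long gap between appearances of $\alpha$ weakens its signal, but spreads that signal over more targets. The next lemma shows that no schedule gains much from this trade. Its covering step is the classical rising sun argument.

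LEMMA 6.1. For every $x$ and $\theta>0$, there are at most $32K\theta$ release periods $t$ in which $C_t(x)$ is not heavy and $\kappa(t,x)\le\theta$.

PROOF. Let $G$ be the set of these periods, and let $\rho=|G|/(4T)$. Call $t\in G$ *dense* if every interval $I\subseteq[1,2T]$ ending at $t$ satisfies $|I\cap G|\ge\rho|I|$.

Take the last point of $G$ that is not dense, together with an interval witnessing this, and repeat to the left of that interval. We obtain disjoint intervals that cover all non-dense points and contain at most $2T\rho=|G|/2$ points of $G$. So at least half of $G$ is dense.

Every $\alpha$ visible at a dense $t$ has an interval ending at $t$. Keeping only these intervals and using (1),

$$\theta|G|\ge\sum_{t\in G}\kappa(t,x)=\sum_{(\alpha,I)}\frac{Q_\alpha(x,x)\,|I\cap G|}{b|I|}\ge\frac{|G|}2\cdot\frac\rho b\cdot\frac n{4K}=\frac{|G|^2}{32K}.\qquad\square$$

THEOREM 6.1. Suppose that the $QID$ attributes are independent with known marginals, the cuts are fixed in advance, and the releases are $(K,\gamma)$-fine. The least-squares attack has error at most $4\gamma+23\sqrt{K/T}$.

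PROOF. Condition on a target $(x,s)$ of period $t$, and write its score as $\kappa e_s+\xi$. The vector $\xi$ is a sum of independent contributions from the other records.

By orthogonality, $\mathbb E_y[Q_\alpha(x,y)Q_{\alpha'}(x,y)]$ is $Q_\alpha(x,x)$ if $\alpha=\alpha'$ and zero otherwise. Each $\alpha$ has at most one interval containing $t$. Hence

$$\mathbb E\|\xi-\mathbb E\xi\|^2\le\sum_{(\alpha,I):\,t\in I}b|I|\cdot\frac{Q_\alpha(x,x)}{(b|I|)^2}=\kappa.$$

Let $p(y)$ be the vector of conditional probabilities of the sensitive values given $QID$ $y$, and let $p_\alpha$ be its coordinatewise projection on $V_\alpha$. Then

$$\mathbb E\xi=\sum_{(\alpha,I):\,t\in I}\Big(1-\frac1{b|I|}\Big)p_\alpha(x).$$

By orthogonality again, the average of $\|\mathbb E\xi\|^2$ over $x$ is at most $\mathbb E_x\|p(x)\|^2\le1$.

A wrong guess requires $\xi_\sigma-\xi_s\ge\kappa$ for some $\sigma\ne s$, and so $\|\xi\|^2\ge\kappa^2/2$. For $\theta\ge1$, Markov's inequality gives

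$$\Pr[\text{wrong guess and }\kappa>\theta]\le2/\theta+2/\theta^2\le4/\theta.$$

Lemma 4.4, applied to the family $\{P_t\}$, shows that the target's class is heavy with probability at most $4\gamma$. With Lemma 6.1, the error is at most $4\gamma+32K\theta/T+4/\theta$. Take $\theta=\sqrt{T/(8K)}$. If this is below 1, the theorem is trivial. □

The threshold $K\approx T$ is sharp. Let the sensitive bits be fair and independent of $QID$. Use one fixed partition into $b/\lambda$ equally likely classes, which amounts to publishing each batch separately. These releases are $(4\lambda T,e^{-\Omega(\lambda T)})$-fine. By Lemma 5.1, applied to the target's batch and class, every attack has error at least $1/2-1/\sqrt{2\lambda}$.

## 7. EXTENSIONS

### 7.1 Beyond Partitions

Suppose that in period $t$ the data holder publishes a map $\phi_t:X\to\mathbb R^{m_t}$ and the exact sums

$$A_t(\sigma)=\sum_{\text{records }(x,\sigma)\text{ so far}}\phi_t(x),\qquad\sigma\in S.$$

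This covers sums and moments of attributes. It also covers the multi-purpose publishing of [10], with $\phi_t$ concatenating the class indicators of several tables. The map comes from a finite family of any size. It may depend on earlier periods, but not on the records of period $t$.

Call the releases *$(r,\gamma)$-rich* if, for each $t$ and fresh independent $QID$s $x_1,\dots,x_r$, the vector $\phi_t(x_r)$ lies in the span of $\phi_t(x_1),\dots,\phi_t(x_{r-1})$ with probability at most $\gamma$. The proof below uses a subspace form of Han's inequality [12].

THEOREM 7.1. Suppose that such releases are $(r,\gamma)$-rich and that $\mu$ has entropy at most $H$. A computationally unbounded attacker who knows $\mu$ and the data holder's algorithm has error at most $\gamma+2bH/r$.

PROOF. Write $\mathrm{Ent}$ for entropy in bits. Let $D$ be the whole sequence of records, and let $G_t$ consist of the earlier releases and $\phi_t$. Since $D$ and $G_t$ determine $A_t$,

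$$\mathrm{Ent}(A_t\mid G_t)=\mathrm{Ent}(D\mid G_t)-\mathrm{Ent}(D\mid G_t,A_t).$$

As $G_{t+1}$ includes $G_t$ and $A_t$, these terms sum to at most $\mathrm{Ent}(D)\le2nH$.

Fix a target $(x,s)$ of period $t$, and let $Y$ be $A_t$ without its contribution. The target is independent of $(Y,G_t)$, so $\mathrm{Ent}(Y\mid G_t)\le\mathrm{Ent}(A_t\mid G_t)$. Now condition on a value of $G_t$. For a subspace $U$, write $Y/U$ for the tuple of the $Y(\sigma)$ modulo $U$. Let $U(x)$ be the span of $\phi_t(x)$.

The attacker knows $Y/U(x)=A_t/U(x)$ and guesses the most likely $Y$ given this value. This fails with probability at most $\mathrm{Ent}(Y\mid Y/U(x))$, because $1-p\le-\log_2p$. If it succeeds and $\phi_t(x)\ne0$, then $A_t-Y$ reveals $s$.

Fix $x_1,\dots,x_r$ and let $U_i=U(x_1)+\dots+U(x_i)$. Suppose that $\phi_t(x_i)\notin U_{i-1}$. Then $Y/U_{i-1}$ and $Y/U(x_i)$ together determine $Y$, and the latter determines $Y/U_i$. Hence

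$$\mathrm{Ent}(Y\mid Y/U(x_i))\le\mathrm{Ent}(Y/U_{i-1})-\mathrm{Ent}(Y/U_i).$$

The right sides are nonnegative for all $i$ and sum to at most $\mathrm{Ent}(Y)$. The error probabilities at $x_1,\dots,x_r$ therefore sum to at most

$$\mathrm{Ent}(Y)+\#\{i:\phi_t(x_i)\in U_{i-1}\}.$$

Average over independent $x_i$ and over $G_t$. Each $i$ is counted with probability at most $\gamma$, so the error in period $t$ is at most $\gamma+\mathrm{Ent}(A_t\mid G_t)/r$. Averaging over $t$ completes the proof. □

### 7.2 Beyond Global Recoding

Theorem 4.1 is informative when $\log(n|\mathcal P|)\ll n/(KH)$. Some restriction on $\mathcal P$ is necessary. If all $QID$s are distinct and arbitrary partitions are allowed, the data holder can define each class by listing $K$ members of one batch, and keep that class forever. Later releases then add nothing about those members.

The condition holds for global recoding when the table is large relative to the taxonomies. It can fail for a single very large taxonomy, for multidimensional recoding [16], and for local recoding. We make no claim in these cases. Whether a comparable attack exists against all multidimensional recodings remains open.

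## 8. CONCLUSION

We studied whether old records can keep hiding new ones under exact republication. For i.i.d. records and partitions with short descriptions, they cannot. Whatever algorithm is used, classes of size $K$ expose almost every newcomer once the table is republished far more than $KH$ times while it doubles. In terms of entropy, this bound is tight up to a logarithm. For independent attributes with known marginals and fixed cuts, the factor $H$ disappears. A data holder in this regime must coarsen the classes, publish less often, or leave the model, for example by adding noise.
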